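# On Improving the Oracle Covariance of Penalized Outcome Weighted Learning in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized treatment rules are easier to use when they involve few covariates. Song et al. (2015) showed, in fixed dimension, that penalized outcome weighted learning finds the support of the weighted hinge-risk minimizer and is as accurate as an oracle fit on that support. We improve on this accuracy and determine the best that is possible. We consider randomized trials with nonnegative rewards having four moments, sub-Gaussian covariates, nondegenerate scores, little mass near the margin, and a well-conditioned $\alpha$-Hölder Hessian. The dimension $p$ may far exceed the sample size $n$. There are $o(n^{\alpha/(1+\alpha)})$ nonzero coefficients, each exceeding $n^{-1/2}$ by a polylogarithmic factor. Our estimator is selection consistent and asymptotically normal. For any convergent working outcome model, its variance for a given contrast is at most the oracle variance. It attains the efficiency bound, which is always strictly smaller, if the outcome model is consistent and the optimal weights on the scores of the discarded covariates lie in a known bounded class with metric entropy $o(n)$. For star-shaped classes, no estimator can be efficient throughout the class without this entropy condition. For $k$-sparse weights the condition is $k\log(ep/k)=o(n)$.

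**Keywords:** Metric entropy; Oracle property; Personalized medicine; Semiparametric efficiency; Support vector machine

## 1. Introduction

Patients with the same diagnosis often differ in which treatment serves them best. A randomized trial can be used to learn a rule that assigns treatment from baseline information. Patients are expensive to recruit, while covariates are cheap to record. It is therefore important both to find the covariates that belong in the rule and to estimate their coefficients as accurately as possible.

Treatment rules can be estimated by regression (Qian & Murphy, 2011) or by weighted classification, as in outcome weighted learning (OWL; Zhao et al., 2012). Song et al. (2015) added the SCAD penalty of Fan & Li (2001) to OWL and called the method POWL. Their main result, Theorem 2, is an oracle property in fixed dimension: the zero coefficients are found, and the others are asymptotically normal with the sandwich covariance of OWL fitted on the true support. Koo et al. (2008) and Park et al. (2012) give related results for support vector machines.

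Later work has concentrated on the dimension. Zhang et al. (2016) proved an oracle property for nonconvex penalized support vector machines with $p\gg n$ and $O(n^c)$ relevant covariates, $c<1/2$; see also Peng et al. (2016). Liang et al. (2022, 2024) and Zhou et al. (2026) developed inference by decorrelated scores and debiasing. Zhao et al. (2019) augmented the classification weights, which in general changes the surrogate target. In the oracle theorems, the fit on the true support remains the benchmark.

That fit ignores two kinds of statistics with mean zero. One comes from the randomization (Robins et al., 1994). The other consists of the scores of the discarded covariates, which are overidentifying restrictions (Hansen, 1982; Cragg, 1983; Chamberlain, 1987; Caner, 2009). In fixed dimension, the form of the resulting efficiency bound follows from this classical theory. In high dimensions there may be far more restrictions than patients, and it is not clear when the bound can be reached. The closest results we know give sufficient conditions in smooth problems: instrumental variables (Belloni et al., 2012), covariate adjustment (Wager et al., 2016), empirical likelihood (Chang et al., 2018) and the debiased lasso (van de Geer, 2019). For a fixed model, Schick (1986) and Klaassen (1987) linked efficiency to consistent estimation of the influence function.

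In this paper we propose an efficient version of POWL, called EPOWL, with the same target as POWL. Under the moment, smoothness, eigenvalue, sparsity and signal conditions of Section 3, it is selection consistent with $p\gg n$. When the outcome regression is estimated consistently and an entropy condition holds, it replaces the oracle covariance by the optimal one. The improvement is strict for every distribution satisfying our conditions, and the ratio can be arbitrarily large. We then prove that the entropy condition is necessary for bounded star-shaped classes of weights, even if the support is known. To our knowledge, neither the attainment result nor its converse was previously available.

Section 2 describes the method and Section 3 states the results. Section 4 gives two examples and Section 5 is a short discussion. Proofs are in the Appendix.

## 2. Method

### 2.1. Penalized Outcome-Weighted Learning (POWL)

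We observe $n$ independent copies $O_i$ of $O=(\mathbf X,A,R)$, with covariates $\mathbf X\in\mathbb R^p$, treatment $A\in\{-1,1\}$ and reward $R\ge0$. The probabilities $\pi_a=P(A=a\mid\mathbf X)$ are known positive constants. The dimension and the law $P$ may otherwise depend on $n$. Put $\tilde{\mathbf X}=(1,\mathbf X')'$, $Z=A\tilde{\mathbf X}$, $W=R/\pi_A$, and

$$Q(\beta)=E\{W(1-Z'\beta)_+\},\qquad \psi(\beta)=-WZ\,1(Z'\beta\le1),\qquad S(\beta)=E\psi(\beta).$$

The target $\beta^0$ minimizes $Q$ and defines the rule $\operatorname{sign}(\tilde{\mathbf X}'\beta^0)$. POWL minimizes the empirical version of $Q$ plus $\sum_{j\ge1}p_\lambda(|\beta_j|)$.

Let $\mathcal M=\{0\}\cup\{j:\beta_j^0\ne0\}$ and $d=|\mathcal M|=s+1$. For an index set $M$, $\mathbb R^M$ is the space of vectors vanishing outside $M$, and $x_M$ is the projection of $x$ on it. We identify such vectors with their subvectors on $M$. The coordinate vectors are $e_0,\dots,e_p$. We write $\|\cdot\|$ for Euclidean and operator norms, $|\cdot|_q$ for $\ell_q$ norms and $\|\cdot\|_q$ for $L_q(P)$ norms.

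Let $H(\beta)=\nabla^2Q(\beta)$, $H=H(\beta^0)$ and $G=\operatorname{Cov}\psi(\beta^0)$. The subscript $11$ denotes the $\mathcal M\times\mathcal M$ block. The oracle covariance is

$$\Sigma_o=H_{11}^{-1}G_{11}H_{11}^{-1}.$$

We read $H$ and $G$ in Song et al. (2015) as this Hessian and this covariance. Their displayed formulas contain an extra factor $A$, and the weight in their $G$ is not squared.

### 2.2. Influence Functions

For functions $\mu=(\mu_1,\mu_{-1})$ of the covariates, define

$$\zeta(\mu,\beta)=\tilde{\mathbf X}\sum_{a=\pm1}a\Big\{\frac{1(A=a)}{\pi_a}-1\Big\}\mu_a(\mathbf X)\,1(a\tilde{\mathbf X}'\beta\le1).$$

By randomization, $E\{\zeta(\mu,\beta)\mid\mathbf X\}=0$. Let $\mu_a^0(\mathbf X)=E(R\mid\mathbf X,A=a)$, let $H_1$ consist of the columns of $H$ indexed by $\mathcal M$, and put

$$\psi_*=\psi(\beta^0)+\zeta(\mu^0,\beta^0),\qquad G_*=\operatorname{Cov}\psi_*,\qquad \Sigma_*=(H_1'G_*^{-1}H_1)^{-1}.$$

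Fix a unit vector $u\in\mathbb R^{\mathcal M}$, and write $\sigma_o^2=u'\Sigma_ou$ and $\sigma_*^2=u'\Sigma_*u$. By Lagrange multipliers,

$$\sigma_*^2=\min\{v'G_*v:(Hv)_{\mathcal M}=u\},\tag{1}$$

with minimizer $v_*=G_*^{-1}H_1\Sigma_*u$. Put $\phi_*=-v_*'\psi_*$. The vector $\gamma_*=(v_*)_{\mathcal M^c}$ holds the optimal weights on the scores of the discarded covariates.

We search for these weights in a compact convex set $\mathcal C\subset\mathbb R^{p+1}$ containing zero. We suppose that $\mathcal C$ lies in the convex hull of a finite set $\mathcal N$. Let $\Omega_0$ be $H_{11}^{-1}$ padded with zeros, and let $\bar\mu$ be the limit of a working outcome model. For $\vartheta=(\gamma,\eta,t)\in\mathcal C\times\mathcal C\times[0,1]$, define

$$v(u,\gamma)=\gamma+\Omega_0(u-H\gamma),\qquad \phi_\vartheta=-v(u,\gamma)'\psi(\beta^0)-v(tu,\eta)'\zeta(\bar\mu,\beta^0).\tag{2}$$

The vector $v(u,\gamma)$ is the unique vector that agrees with $\gamma$ outside $\mathcal M$ and satisfies the constraint in (1). The functions $\phi_\vartheta$ form a compact convex subset of $L_2(P)$. Denote its element of least norm by $\phi_{\mathcal C}$, and let $\sigma_{\mathcal C}^2=E\phi_{\mathcal C}^2$.

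### 2.3. Corrected Scores

When $s$ is large, evaluating the score at an estimate causes a nonnegligible bias. We remove it by inserting independent estimates into a Taylor polynomial, a device taken from Koltchinskii & Li (2023). Lin et al. (2024) and Chang & Kuchibhotla (2026) study related corrections for smooth problems.

Let $\alpha>0$ be the smoothness in Condition B2 below, and $l=\lceil\alpha\rceil$. Take a smooth even kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,l$. Write $\mathbb P_m$ for the average over a block of $m$ observations. Given $M\ni0$ and a pilot $\tilde\beta\in\mathbb R^M$, put

$$\psi_h(\beta)=-WZ\int_{-\infty}^{(1-Z'\beta)/h}K(y)\,dy,\qquad \hat H_b=\mathbb P_m\Big\{\frac{W\wedge b^{-1}}{b}K\Big(\frac{1-Z'\tilde\beta}{b}\Big)ZZ'\Big\}.$$

Let $\Omega_b$ be the inverse of the $M\times M$ block of $\hat H_b$, padded with zeros. Set it to zero if the block is singular.

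A *corrected pair* with inputs $(M,\tilde\beta,h)$ is computed as follows. One block gives $\Omega=\Omega_{h^{1/4}}$. An increment of level 0 is the zero vector. Given increments $\delta_1,\dots,\delta_l$ of level $t$, which share $\Omega$ but otherwise use disjoint blocks, take a new block and form

$$\bar S=\sum_{j=0}^l\frac1{j!}\,\mathbb P_m\nabla^j\psi_h(\tilde\beta)[\delta_1,\dots,\delta_j].\tag{3}$$

Then $\delta_1-\Omega\bar S$ is an increment of level $t+1$. At $t=5l$ we stop and return $(\bar\beta,\bar S)$, where $\bar\beta=\tilde\beta+\delta_1$. The last new block is called the top block. The number of blocks depends only on $\alpha$.

### 2.4. Efficient Penalized Outcome-Weighted Learning (EPOWL)

Put $\ell_n=\log n\,\log(p\vee n)$, $a_n=\ell_n/\sqrt n$ and $h_0=\ell_nn^{-1/(2+2\alpha)}$.

**Step 1.** On half the sample, compute POWL with the lasso penalty at level $a_n$. Let $M_0$ contain the intercept and the coordinates exceeding $a_n$ in absolute value. Let $\tilde\beta$ be the projection of the fit on $\mathbb R^{M_0}$.

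**Step 2.** Divide the other half into as many equal blocks as this step needs. Start from $M=M_0$ and run $\lceil\log^2n\rceil$ rounds. In each round, compute $2\lceil12\log(p\vee n)\rceil+1$ corrected pairs with inputs $(M,\tilde\beta,h_0)$ on fresh blocks, and take coordinatewise medians. Add to $M$ every index whose median score exceeds $\lambda_n$ in absolute value. Finally, compute the medians once more on fresh blocks. Let $\hat{\mathcal M}$ contain the intercept and the indices whose median coefficient exceeds $\lambda_n$ in absolute value. This step adapts stagewise pursuit (Donoho et al., 2012) and the median-of-means device.

**Step 3.** Put $M=\hat{\mathcal M}$ and

$$h=(|M|/n)^{1/4}n^{-1/(4+4\alpha)},\qquad b=\{(|M|+\log|\mathcal N|)/n\}^{1/8}.$$

Divide the whole sample anew into equal blocks, three more than one corrected pair needs.

- Block 1 gives outcome fits $\hat\mu$ and a new pilot $\tilde\beta$, the unpenalized OWL fit on $\mathbb R^M$.
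- Block 2 gives $\hat v(u,\gamma)=\gamma+\Omega_b(u-\hat H_b\gamma)$.
- Block 3 gives a minimizer $\hat\vartheta=(\hat\gamma,\hat\eta,\hat t)$ of the convex quadratic $\mathbb P_m\hat\phi_\vartheta^2$. Here $\hat\phi_\vartheta$ is (2) with $\hat v,\tilde\beta,\hat\mu$ in place of $v,\beta^0,\bar\mu$, and with $W$ and $\hat\mu_a$ clipped to $[-1/b,1/b]$.
- The remaining blocks give a corrected pair with inputs $(M,\tilde\beta,h)$.

With $\mathbb P_m$ now the average over the top block, form

$$u'\bar\beta-\hat v(u,\hat\gamma)'\bar S-\hat v(\hat tu,\hat\eta)'\,\mathbb P_m\zeta(\hat\mu,\tilde\beta).\tag{4}$$

The estimator $\hat\theta_u$ of $u'\beta^0$ is the average of (4) over the cyclic shifts of the blocks. We set $\hat\beta_j=\hat\theta_{e_j}$ for $j\in\hat{\mathcal M}$ and $\hat\beta_j=0$ otherwise.

## 3. Theoretical Results

We use the following conditions, in which $L\ge1$ and $\alpha>0$ do not depend on $n$.

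- **B1** $EW^4\le L$, and $E\exp\{(v'\tilde{\mathbf X})^2/L\}\le2$ for all unit vectors $v$.
- **B2** On the ball $\|\beta-\beta^0\|\le1/L$, $Q$ has $l+1$ derivatives. Those of orders $2,\dots,l+1$ have operator norm at most $L$. The last is Hölder continuous with exponent $1+\alpha-l$ and constant $L$.
- **B3** The eigenvalues of $G_*$, and of $H(\beta)$ on this ball, are at least $1/L$. The sparsity satisfies $s=o(n^{\alpha/(1+\alpha)})$.
- **B4** There are nonrandom $\bar\mu_a$ with $\|\bar\mu_a\|_4\le L$ and $\|\hat\mu_a-\bar\mu_a\|_3=o_p(1)$. Also $P(|1-a\tilde{\mathbf X}'\beta^0|\le t)\le Lt$ for $a=\pm1$ and $t>0$.
- **B5** The vectors in $\mathcal N$ have uniformly bounded norms, and $\log|\mathcal N|=o(n)$.

Condition B2 says that the Hessian is $\alpha$-Hölder. Any $\alpha>0$ will do when $s$ is fixed, and a sufficiently smooth risk permits $s=n^c$ for any given $c<1$. Condition B4 requires neither a correct outcome model nor a rate of convergence. Let $\beta_{\min}=1\wedge\min_{j\in\mathcal M\setminus\{0\}}|\beta_j^0|$.

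**Theorem 1.** *Under Conditions B1–B3, if $\lambda_n/\beta_{\min}\to0$ and $\sqrt n\lambda_n/\ell_n^{1+\alpha}\to\infty$, then $P(\hat{\mathcal M}=\mathcal M)\to1$.*

To compare variances we need to exclude superefficiency. A *local alternative* is a sequence of laws $d\tilde P=(1+g_n/\sqrt n)\,dP$ such that $\sup_n\|g_n\|_\infty<\infty$, the randomization probabilities are unchanged, and $\beta^0(\tilde P)\in\mathbb R^{\mathcal M}$. An estimator $\hat\theta$ is *regular with variance $\varsigma_n^2$* if

$$\sqrt n\{\hat\theta-u'\beta^0(\tilde P)\}/\varsigma_n\to_dN(0,1)$$

under every local alternative, including $P$ itself. It is *efficient* if this holds with $\varsigma_n=\sigma_*$. Our main result is the following.

**Theorem 2.** *Under Conditions B1–B5, with $\lambda_n$ as in Theorem 1, we have $P(\hat\beta_{\mathcal M^c}=0)\to1$. For any sequence of unit vectors $u\in\mathbb R^{\mathcal M}$ the following hold.*

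*(a) The estimator $\hat\theta_u$ is regular with variance $\sigma_{\mathcal C}^2\in[\sigma_*^2,\sigma_o^2]$, and*

$$\sqrt n(\hat\theta_u-u'\beta^0)=n^{-1/2}\sum_{i=1}^n\phi_{\mathcal C}(O_i)+o_p(1).\tag{5}$$

*(b) If $\bar\mu=\mu^0$ and $\min_{\gamma\in\mathcal C}\|\gamma_{\mathcal M^c}-\gamma_*\|\to0$, then (5) holds with $\phi_*$ in place of $\phi_{\mathcal C}$, and $\hat\theta_u$ is efficient.*

*(c) There is $c>0$, depending only on $L$ and $\pi_1$, such that $\Sigma_*\preceq(1-c)\Sigma_o$.*

The proof uses only the conclusion of Theorem 1, so any consistent selector may replace Steps 1 and 2.

For a fixed law with fixed $p$, no outcome model is needed. Nearest neighbour regression, with the number of neighbours tending to infinity and of order $o(n)$, is consistent in $L_3$ whenever the response has a finite third moment (Stone, 1977). Taking $\mathcal C$ to be a large enough ball, and noting that $\phi_*$ is linear in $u$, we obtain

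$$P(\hat\beta_{\mathcal M^c}=0)\to1,\qquad \sqrt n(\hat\beta-\beta^0)_{\mathcal M}\to_dN(0,\Sigma_*).$$

This is the conclusion of Theorem 2 of Song et al. (2015) with a strictly smaller covariance. The next theorem, a version of the convolution theorem (Hájek, 1970) for our growing models, shows that it cannot be reduced further.

**Theorem 3.** *Under Conditions B1–B3, an estimator that is regular with variance $\varsigma_n^2$ has $\liminf\varsigma_n/\sigma_*\ge1$. An efficient estimator satisfies (5) with $\phi_*$ in place of $\phi_{\mathcal C}$.*

It remains to decide when the bound can be reached. Suppose that $\gamma_*$ is known to lie in a set $\mathcal V_n$. Let $N(\epsilon,\mathcal V_n)$ be its Euclidean covering number, and consider the condition

$$\log N(\epsilon,\mathcal V_n)=o(n)\quad\text{for every }\epsilon>0.\tag{6}$$

**Theorem 4.** *Let $\mathcal M=\{0,\dots,s\}$, with $2\le s<p$ and $s=o(n^{\alpha/(1+\alpha)})$. Let the nonempty sets $\mathcal V_n\subset\mathbb R^{\mathcal M^c}$ be uniformly bounded and star-shaped about zero.*

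*(a) If (6) holds, there is a choice of $\mathcal C$ for which EPOWL is efficient along every sequence of laws and contrasts satisfying B1–B4, the tuning conditions of Theorem 1, $\bar\mu=\mu^0$ and $\gamma_*\in\mathcal V_n$.*

*(b) If (6) fails, take $u=(e_1-e_2)/\sqrt2$. There are families of laws with $\gamma_*\in\mathcal V_n$ such that no estimator is efficient along every sequence from these families. The laws have Gaussian covariates and bounded rewards, share the same $\beta^0$ and $\mu^0$, and satisfy B1–B4 with $\hat\mu=\mu^0$ and a fixed $L$.*

For the $k$-sparse vectors in a fixed ball, (6) is equivalent to

$$k\log(ep/k)=o(n).$$

For the whole ball it is equivalent to $p=o(n)$. In these cases one may use

$$\mathcal C=\{\gamma:|\gamma|_1\le r\sqrt k,\ \|\gamma\|\le r\},$$

where $r$ is the radius of the ball. This choice does not involve $\mathcal M$. To verify B5, sort the coordinates by size into groups of $k$. This shows that $\mathcal C$ lies in the convex hull of the $k$-sparse vectors of norm $2r$. Taking $1/2$-nets of the $k$-dimensional unit spheres and scaling them by $4r$ gives $\log|\mathcal N|\le k\log\{5e(p+1)/k\}$.

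## 4. Examples

Let $\mathbf X\sim N(0,I_p)$ and $s\ge2$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Put

$$\omega=s^{-1/2}\sum_{j=1}^se_j,\qquad u=\frac{e_1-e_2}{\sqrt2},\qquad T=\omega'\tilde{\mathbf X},\qquad U=u'\tilde{\mathbf X},\qquad V=(X_{s+1},\dots,X_p)'.$$

Suppose that $\mu_a^0(\mathbf X)=w(aT)$ with $w=1+\Phi$, and that $\operatorname{Var}(R\mid\mathbf X,A)=\tau(\mathbf X)\ge1/4$.

The function $z\mapsto\int_{-\infty}^ztw(t)\varphi(t)\,dt$ increases on $(0,\infty)$ from a negative to a positive value. Let $z$ be its positive root. By symmetry and independence $S(\omega/z)=0$, so $\beta^0=\omega/z$.

Put $X^\perp=\tilde{\mathbf X}-T\omega$ and $t_a=(a-\beta'X^\perp)/\omega'\beta$. Integrating first over $T$ gives, for $\omega'\beta>0$,

$$H(\beta)=\frac1{\omega'\beta}\sum_aE\{w(at_a)\varphi(t_a)(X^\perp+t_a\omega)(X^\perp+t_a\omega)'\}.$$

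Near $\beta^0$, the directional derivatives of any fixed order are bounded by moments of finitely many Gaussian linear forms. Thus B2 holds for every $\alpha$, uniformly in $p$ and $s$. At $\beta^0$,

$$H=\kappa\{I+(z^2-1)\omega\omega'\},\qquad \kappa=2zw(z)\varphi(z).$$

Moreover $\psi_*=-D\tilde{\mathbf X}$, where

$$D=\frac{A\{R-w(AT)\}}{\pi_A}1(AT\le z)+k_2(T),\qquad E(D^2\mid\mathbf X)=\tau(\mathbf X)k_1(T)+k_2(T)^2,$$

with $k_1(T)=\sum_a\pi_a^{-1}1(aT\le z)\ge1$ and $k_2(T)=\sum_aa\,w(aT)1(aT\le z)$. Hence the eigenvalue conditions in B3 hold, as does the margin condition in B4. The constraint in (1) forces $v_{\mathcal M}=u/\kappa$, so

$$\sigma_*^2=\min_\gamma E\{D^2(U/\kappa+\gamma'V)^2\}.\tag{7}$$

**Example 1.** Take $s=2$ and $p=3$. Let $R$ be conditionally gamma distributed with $\tau=1+\{\epsilon^2+(U-X_3)^2\}^{-1}$. The choice $\gamma=-1/\kappa$ bounds (7) uniformly in $\epsilon$. The value at $\gamma=0$ is at most $\sigma_o^2$, and it tends to infinity as $\epsilon\downarrow0$ by monotone convergence. Thus one covariate that does not belong in the rule can reduce the variance by an arbitrarily large factor, even after optimal augmentation of the oracle fit.

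**Example 2.** For $\|\xi\|\le1$, put

$$\tau=\tfrac12+\tfrac14\operatorname{sign}(U)\sin(\xi'V).$$

Given $(\mathbf X,A)$, let $R-w(AT)$ take the values $-1,0,1$ with probabilities $\tau/2,1-\tau,\tau/2$. Since $E\{V\sin(\xi'V)\}=e^{-\|\xi\|^2/2}\xi$, the objective in (7) equals

$$c_1(\kappa^{-2}+\|\gamma\|^2)+2c_2e^{-\|\xi\|^2/2}\xi'\gamma,$$

where $c_1=Ek_1/2+Ek_2^2$ and $c_2=Ek_1E|U|/(4\kappa)$. Therefore $\gamma_*=-(c_2/c_1)e^{-\|\xi\|^2/2}\xi$. Every $\gamma$ with $\|\gamma\|\le e^{-1/2}c_2/c_1$ is thus the optimal weight vector of one of these laws, which we call $P_\gamma$. The corresponding $\xi$ satisfies $\|\xi\|\le e^{1/2}(c_1/c_2)\|\gamma\|$. These laws are used to prove Theorem 4(b).

## 5. Discussion

Covariates removed from a treatment rule can still help to estimate it. Under our conditions, using them together with the randomization always improves on the oracle covariance of POWL. The entropy condition (6) describes when the full improvement is available.

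The results have limits. EPOWL adds steps to POWL and is not the minimizer of the SCAD criterion. In fixed dimension, our moment and Hölder conditions are stronger than the second moments and continuity assumed by Song et al. (2015). As in that paper, the target is the hinge-risk minimizer among linear rules, and the limit theory does not cover nonzero coefficients of order $n^{-1/2}$. The number of blocks was chosen for ease of proof and grows quickly with $\alpha$, so we make no claim about small samples. It would be useful to find the best attainable variance when the entropy is proportional to $n$, and to treat trials with several stages.

## Appendix: Proofs

Constants $C,c>0$ do not depend on $n,p$ or $s$. Put $\bar\alpha=\alpha\wedge1$. We use the standard symmetrization, contraction, Bernstein and Efron–Stein inequalities (Boucheron et al., 2013) and volume bounds for nets (Vershynin, 2018). By B1 and Hölder's inequality, for unit vectors $v_i$, fixed $j$ and any random variable $F$,

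$$\Big\|F\prod_{i\le j}v_i'Z\Big\|_2\le C\|F\|_3,\qquad \|Fv_1'Z\|_3\le C\|F\|_4,\qquad E|F|\ge\frac{(EF^2)^2}{E|F|^3}.\tag{8}$$

Since $S$ is a subgradient of $Q$, it equals $\nabla Q$ on the ball in B2. There

$$\|\beta-\beta^0\|^2/(2L)\le Q(\beta)-Q(\beta^0)\le L\|\beta-\beta^0\|^2/2.\tag{9}$$

### A.1. Preliminary Lemmas

**Lemma 1.** *Let $\|\beta-\beta^0\|\le1/(2L)$, let $t>0$ be small, and put $S_t=E\psi_t$.*

*(i) We have $\|S_t(\beta)-S(\beta)\|\le Ct^{1+\alpha}$ and $\|\nabla S_t(\beta)-H(\beta)\|\le Ct^{\bar\alpha}$. Up to a constant, $S_t$ obeys the same derivative and Hölder bounds as $S$.*

*(ii) $\|W1(|1-Z'\beta|\le t)\|_3\le Ct^{1/9}$.*

*(iii) If $\|\beta-\beta^0\|\le t\to0$, then $v'\psi(\beta)$ and $v'\psi_t(\beta)$ are within $o(1)$ of $v'\psi(\beta^0)$ in $L_2$, uniformly in unit $v$. Under B4, the same holds for $v'\zeta(\bar\mu,\beta)$ and $v'\zeta(\bar\mu,\beta^0)$.*

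*Proof.* Since $Z'e_0=A=\pm1$ and $K$ is even, $S_t(\beta)=\int K(y)S(\beta+tye_0)\,dy$. Taylor's theorem gives (i).

Considering the two values of $A$ separately,

$$E\{W1(|1-Z'\beta|\le t)\}\le e_0'\{S(\beta+2te_0)-S(\beta-2te_0)\}\le4Lt.$$

For any event $B$ we have $E(W^31_B)\le\{E(W1_B)\}^{1/3}(EW^4)^{2/3}$, which gives (ii).

In (iii), the scalar factors multiplying $WZ$ are bounded. They agree unless $|1-Z'\beta^0|\le2\sqrt t$ or $|Z'(\beta-\beta^0)|>\sqrt t$. Apply (8), using (ii) for the first event. The second has probability at most $Ct$, and $\|W1_B\|_3\le\|W\|_4P(B)^{1/12}$. For $\zeta$, use the margin condition in B4 in place of (ii). ∎

**Lemma 2.** *Fix $M$, a pilot with $\|\tilde\beta-\beta^0\|\le1/(2L)$, and a nonempty finite set $\mathcal N$ of bounded vectors, with $q=|M|+\log|\mathcal N|\le m$. For small $b$, the matrix $\Delta=\hat H_b-H(\tilde\beta)$ satisfies*

$$E\Big\{\|\Delta_{MM}\|+\max_{\gamma\in\mathcal N}\|(\Delta\gamma)_M\|\Big\}\le C\big(b^{\bar\alpha}+b^{-2}\sqrt{q/m}\big).$$

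*Proof.* Without clipping, the mean of $\hat H_b$ would be $\nabla S_b(\tilde\beta)$. Clipping changes it by at most $Cb\sup_{\|v\|=1}E\{W^3(v'Z)^2\}\le Cb$. By Lemma 1(i), the bias is at most $Cb^{\bar\alpha}$.

For bounded $x$ and $y$, the summands of $x'\hat H_by$ have sub-exponential norm at most $Cb^{-2}$. Take a $1/4$-net of the unit sphere of $\mathbb R^M$ with at most $9^{|M|}$ points. Apply Bernstein's inequality with a union bound over $x$ in the net and $y$ in the net or in $\mathcal N$, and integrate the tail. ∎

**Lemma 3.** *Let $\beta^M$ minimize $Q$ on $\mathbb R^M$. Suppose that*

$$\|\tilde\beta-\beta^0\|+\|\beta^M-\beta^0\|\le h,\qquad |M|\le mh^2,\qquad h\to0.$$

*Conditionally on $\Omega$, on an event of probability tending to one, the corrected pair satisfies*

$$\|E\bar\beta-\beta^M\|+\|E\bar S-S(\beta^M)\|\le Ch^{1+\alpha},\qquad \|\operatorname{Cov}\bar\beta\|+\|\operatorname{Cov}\bar S\|\le C/m,$$

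$$\bar S-E\bar S=(\mathbb P_m-P)\psi_h(\tilde\beta)+H(\bar\beta-E\bar\beta)+r.\tag{10}$$

*Here $\mathbb P_m$ refers to the top block, $Er=0$ and $\|\operatorname{Cov}r\|=o(1/m)$. All bounds are uniform over such inputs.*

*Proof.* Apply Lemma 2 with $b=h^{1/4}$ and $\mathcal N=\{0\}$. By Markov's inequality, $\|\Delta_{MM}\|\le h^{\bar\alpha/5}$ with probability tending to one. On this event $\|\Omega\|\le2L$.

Put $\Gamma_j=\nabla^jS_h(\tilde\beta)/j!$ and $\Gamma(x)=\sum_{j=0}^l\Gamma_j[x,\dots,x]$. For $\|x\|\le2h$, Lemma 1(i) gives

$$\|\Gamma(x)-S(\tilde\beta+x)\|\le Ch^{1+\alpha},\qquad \|\nabla\Gamma(x)-H(\tilde\beta)\|\le Ch^{\bar\alpha}.$$

Thus $x\mapsto x-\Omega\Gamma(x)$ has Lipschitz constant at most $Ch^{\bar\alpha/5}$ on this ball in $\mathbb R^M$. It moves $\delta^*=\beta^M-\tilde\beta$ by at most $Ch^{1+\alpha}$, because $\Omega S(\beta^M)=0$.

Let $\nu_t$ be the mean of an increment of level $t$. By independence and multilinearity, (3) has mean $\Gamma(\nu_t)$, so $\nu_{t+1}=\nu_t-\Omega\Gamma(\nu_t)$. Inductively $\|\nu_t-\delta^*\|\le h$, and

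$$\|\nu_{t+1}-\delta^*\|\le Ch^{\bar\alpha/5}\|\nu_t-\delta^*\|+Ch^{1+\alpha}.$$

Since $l\bar\alpha\ge\alpha$, we get $\|\nu_{5l}-\delta^*\|\le Ch^{1+\alpha}$. This proves both bounds on the means.

Suppose that increments of level $t$ have covariance of norm at most $C/m$, as is true for $t=0$. Then $E\|\delta_i\|^2\le Ch^2$. Let $\hat\Gamma_j$ be the empirical tensors in (3), and fix a unit vector $v$.

- For $j\ge2$, the Efron–Stein inequality gives $\operatorname{Var}(v'\Gamma_j[\delta_1,\dots,\delta_j])\le Ch^{2j-2}/m$.
- For $j\ge1$, the variable $v'(\hat\Gamma_j-\Gamma_j)[\delta_1,\dots,\delta_j]$ is centred given the increments. By (8) and Lemma 1(ii), its conditional variance is at most $Cm^{-1}h^{2/9-2j}\prod_{i\le j}\|\delta_i\|^2$. Its variance is therefore at most $Ch^{2/9}/m$.
- The variance of $v'(\Gamma_1-H)\delta_1$ is at most $Ch^{2\bar\alpha}/m$.

These bounds give (10) at level $t$, with $\delta_1-E\delta_1$ in place of $\bar\beta-E\bar\beta$. The covariance bounds for $\bar S$ and for level $t+1$ follow. There are only finitely many levels, so the induction proves the lemma. ∎

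The next lemma follows the usual argument for Lipschitz losses (van de Geer, 2008).

**Lemma 4.** *(i) If $\sqrt d\,a_n\to0$, then with probability tending to one Step 1 gives $|M_0|\le Cd$ and $\|\tilde\beta-\beta^0\|\le C\sqrt d\,a_n$.*

*(ii) If $h\to0$ and $\sqrt{d/m}=o(h)$, then with probability tending to one every unpenalized OWL fit on $\mathbb R^{\mathcal M}$ from $m$ observations is within $h$ of $\beta^0$.*

*Proof.* For a set $\mathcal X$, let $\mathbb Z(\mathcal X)$ be the supremum over $x\in\mathcal X$ of

$$\big|(\mathbb P_m-P)[W\{1-Z'(\beta^0+x)\}_+-W(1-Z'\beta^0)_+]\big|.$$

Symmetrization and contraction give $E\mathbb Z(\mathcal X)\le4E\sup_{x\in\mathcal X}|\mathbb P_m(\epsilon WZ'x)|$, with independent random signs $\epsilon$.

For the ball of radius $h$ in $\mathbb R^{\mathcal M}$, this is at most $Ch\sqrt{d/m}=o(h^2)$. Now (9) and convexity give (ii).

For (i), take $m=\lfloor n/2\rfloor$ and $\mathcal X=\{x:|x|_1\le10Lda_n,\ \|x\|\le5L\sqrt d\,a_n\}$. The maximal inequality for random signs gives

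$$E|\mathbb P_m(\epsilon WZ)|_\infty\le C\sqrt{\log(p\vee n)/n}\;\big\|W|Z|_\infty\big\|_2\le C\log(p\vee n)/\sqrt n=o(a_n).$$

So $\mathbb Z(\mathcal X)\le da_n^2$ with probability tending to one. On this event, suppose that $x\in\mathcal X$ and the penalized criterion at $\beta^0+x$ is no larger than at $\beta^0$. Then

$$\|x\|^2/(2L)+a_n|x_{\mathcal M^c}|_1\le da_n^2+a_n\sqrt d\,\|x\|.$$

This forces $\|x\|\le4L\sqrt d\,a_n$ and $|x|_1\le9Lda_n$, so $x$ is interior to $\mathcal X$. By convexity, the error $x$ of the lasso fit lies in $\mathcal X$. Hence $|M_0|\le d+|x|_1/a_n\le Cd$. The coordinates removed by thresholding have squared norm at most $da_n^2+a_n|x|_1\le Cda_n^2$. ∎

### A.2. Proof of Theorem 1

The assumptions give $\sqrt d\,a_n=o(h_0)$, $a_n+h_0^{1+\alpha}=o(\lambda_n)$ and $h_0\to0$. The blocks in Step 2 have size $m\ge a_n^{-2}$ for large $n$. Condition on the first half of the sample and work on the event of Lemma 4(i).

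For $M\supseteq M_0$, put $\mathcal E(M)=\inf_{\mathbb R^M}Q-Q(\beta^0)$. Since $\tilde\beta\in\mathbb R^M$, we have $\mathcal E(M)\le Cda_n^2$. By (9) and convexity, the minimizer $\beta^M$ exists and is within $C\sqrt d\,a_n$ of $\beta^0$.

If $|M|\le|M_0|+d$, Lemma 3 applies conditionally on the previous rounds. By Chebyshev's inequality, each coordinate of a corrected pair is within $\lambda_n/2$ of the same coordinate of $(\beta^M,S(\beta^M))$ with probability at least $3/4$. By Hoeffding's inequality, its median fails to be so with probability at most $(p\vee n)^{-3}$. After a union bound, we may assume that all medians have this accuracy as long as $|M|\le|M_0|+d$.

Let $I$ be the set added in a round, and abbreviate $S=S(\beta^M)$. A gradient step to $\beta^M-S_I/L$ stays in the ball of B2 and shows that

$$\mathcal E(M)-\mathcal E(M\cup I)\ge\|S_I\|^2/(2L)\ge|I|\lambda_n^2/(8L).\tag{11}$$

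The total number of added indices is thus at most $Cda_n^2/\lambda_n^2=o(d)$. By induction, the size bound holds in every round.

Put $J=\mathcal M\setminus M$ and $x=\beta^M-\beta^0$. As $S_M=0$,

$$\|x\|^2/L\le S'x=S_J'x_J\le\|S_J\|\,\|x\|.$$

Also $\|x\|\ge\beta_{\min}\sqrt{|J|}$, so for large $n$

$$\|S_{J\setminus I}\|\le\tfrac32\lambda_n\sqrt{|J|}\le\|x\|/(2L).$$

Hence $\|S_I\|\ge\|x\|/(2L)$. By (9) and (11), each round multiplies $\mathcal E(M)$ by at most $1-1/(4L^4)$.

Since $\beta_{\min}\ge n^{-1/2}$ eventually, after $\lceil\log^2n\rceil$ rounds we have $\mathcal E(M)<\beta_{\min}^2/(2L)$. Thus $M\supseteq\mathcal M$ and $\beta^M=\beta^0$. The final thresholding returns $\mathcal M$. ∎

### A.3. Proof of Theorem 2

**Comparison of variances.** Let

$$\mathcal T=\{g\in L_2(P):Eg=0,\ E(g\mid\mathbf X,A)=E(g\mid\mathbf X)\}.$$

The orthogonal projection on $\mathcal T$ is $\Pi f=f-E(f\mid\mathbf X,A)+E(f\mid\mathbf X)-Ef$. Direct calculation gives $\Pi\psi(\beta^0)=\psi_*$ and $\Pi\zeta=0$.

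With $v=v(u,\gamma)$, it follows from (1) that $E\phi_\vartheta^2\ge v'G_*v\ge\sigma_*^2$. The choice $\vartheta=0$ has variance $\sigma_o^2$. Hence $\sigma_*^2\le\sigma_{\mathcal C}^2\le\sigma_o^2$. By B1–B3, all three are bounded away from zero and infinity, and $\|v_*\|\le C$.

In $\zeta(\mu^0,\beta^0)$, both coefficients $a\{1(A=a)/\pi_a-1\}$ have the sign of $A$ and absolute value at least $\min_a\pi_a$. As $\mu_a^0\ge0$, the two terms cannot cancel. Therefore, for unit $v$,

$$E|v'\zeta(\mu^0,\beta^0)|\ge(\min_a\pi_a)\,E|v'\psi(\beta^0)|\ge c,$$

where the last step uses (8) and $G\succeq G_*\succeq I/L$. By orthogonality,

$$v'(G-G_*)v=E\{v'\zeta(\mu^0,\beta^0)\}^2\ge c^2.$$

Since $\|G\|\le C$, we have $G_*\preceq(1-c')G$ for some $c'>0$. Taking $v=\Omega_0u$ in (1) proves (c).

**Estimated weights.** By Theorem 1, $\hat\beta_{\mathcal M^c}=0$ with probability tending to one, and the estimator agrees with the one computed from the nonrandom set $M=\mathcal M$. It suffices to analyse the latter, for which the blocks are independent.

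By B3 and B5, $\sqrt{d/n}=o(h)$, $h^{1+\alpha}=o(n^{-1/2})$ and $b\to0$. Lemma 4(ii) gives $\|\tilde\beta-\beta^0\|\le h$ with probability tending to one. Lemma 2 then gives

$$\sup_{t\in[0,1],\ \gamma\in\operatorname{conv}\mathcal N}\|\hat v(tu,\gamma)-v(tu,\gamma)\|=o_p(1).\tag{12}$$

Clipping is a contraction, and it changes $W$ and $\bar\mu_a$ by $O(b^{1/3})$ in $L_3$. So (8), (12), B4 and Lemma 1(iii) yield $\sup_\vartheta\|\hat\phi_\vartheta-\phi_\vartheta\|_2=o_p(1)$.

Condition on blocks 1 and 2. Every $\hat\phi_\vartheta$ is a convex combination of the $2|\mathcal N|^2$ functions indexed by $\mathcal N\times\mathcal N\times\{0,1\}$. With probability tending to one, these all have sub-Gaussian norm at most $C/b$. Bernstein's inequality for their pairwise products gives

$$\sup_\vartheta|(\mathbb P_m-P)\hat\phi_\vartheta^2|=O_p\Big(b^{-2}\sqrt{(1+\log|\mathcal N|)/m}\Big)=O_p(b^2).$$

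Hence $\|\phi_{\hat\vartheta}\|_2^2\le\sigma_{\mathcal C}^2+o_p(1)$. The element of least norm in a convex set satisfies

$$\|\phi_\vartheta-\phi_{\mathcal C}\|_2^2\le\|\phi_\vartheta\|_2^2-\sigma_{\mathcal C}^2.\tag{13}$$

Thus $\|\phi_{\hat\vartheta}-\phi_{\mathcal C}\|_2=o_p(1)$.

**Expansion.** Write $\hat v=\hat v(u,\hat\gamma)$ and $\hat w=\hat v(\hat tu,\hat\eta)$. Condition on blocks 1–3 and on $\Omega$. Apply Lemma 3 with $\beta^M=\beta^0$. Since $S(\beta^0)$ vanishes in all $p+1$ coordinates and $P\zeta=0$, the error of (4) equals

$$-(\mathbb P_m-P)\{\hat v'\psi_h(\tilde\beta)+\hat w'\zeta(\hat\mu,\tilde\beta)\}+(u-H\hat v)'(\bar\beta-E\bar\beta)-\hat v'r+O_p(h^{1+\alpha}).$$

By (12), $\|(u-H\hat v)_{\mathcal M}\|=o_p(1)$. Since $\bar\beta\in\mathbb R^{\mathcal M}$, the covariance bounds of Lemma 3 make the second and third terms $o_p(n^{-1/2})$. So is the fourth. This is why no rate is needed for the estimated weights.

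By Lemma 1(iii), B4, (12) and (13), the function in braces is within $o_p(1)$ of $-\phi_{\mathcal C}$ in $L_2$. The error is therefore $\mathbb P_m\phi_{\mathcal C}+o_p(n^{-1/2})$. Each block is the top block in exactly one cyclic shift, and only a bounded number of observations is left over. Averaging gives (5).

**Regularity.** Take a local alternative, write $g=g_n$, and put $x=\beta^0(\tilde P)-\beta^0$. The risk $\tilde Q$ under $\tilde P$ differs from $Q$ by a $Cn^{-1/2}$-Lipschitz function. So $\|x\|\le Cn^{-1/2}$ by (9) and convexity. The minimizer is unique for large $n$, because $\tilde Q-Q/2$ is convex.

By Lemma 1(ii), $W1(Z'\beta=1)=0$ almost surely for each $\beta$ near $\beta^0$, so $\tilde Q$ is differentiable there. Its first-order condition and Lemma 1(iii) give

$$\|\sqrt n\,Hx+E\{g\psi(\beta^0)\}\|\to0.$$

Since $x\in\mathbb R^{\mathcal M}$, we have $u'x=v(u,\gamma)'Hx$ for every $\gamma$. Also $E(g\zeta)=0$, because the randomization is unchanged. Hence $\sqrt n\,u'x=E(g\phi_{\mathcal C})+o(1)$.

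The sample likelihood ratio has second moment at most $\exp(\|g\|_2^2)$, so (5) also holds under $\tilde P$. Under that law its leading term has mean $E(g\phi_{\mathcal C})$ and variance $\sigma_{\mathcal C}^2+o(1)$. By (8), the summands have bounded third moments. Lyapunov's theorem completes the proof of (a).

Under the assumptions of (b), some $\vartheta=(\gamma,\gamma,1)$ has $\|\phi_\vartheta-\phi_*\|_2\to0$. Since $\sigma_{\mathcal C}\ge\sigma_*$, (13) gives $\|\phi_{\mathcal C}-\phi_*\|_2\to0$. This proves (b). ∎

### A.4. Proof of Theorem 3

We first construct local alternatives that keep all coefficients outside $\mathcal M$ exactly zero. Fix $t\in\mathbb R$ and put $\beta_n=\beta^0+tn^{-1/2}\Sigma_*u\in\mathbb R^{\mathcal M}$. In Euclidean norm,

$$-\sqrt n\,S(\beta_n)=-tH_1\Sigma_*u+o(1)=E\{t\phi_*\psi(\beta^0)\}+o(1).$$

For $B>0$, let $g_1=t\,\Pi\{\phi_*1(|\phi_*|\le B)\}$. Then $\|g_1\|_\infty\le4|t|B$ and $\|g_1-t\phi_*\|_2\le C|t|B^{-1/2}$. By Lemma 1(iii), the residual

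$$\rho=-\sqrt n\,S(\beta_n)-E\{g_1\psi(\beta_n)\}$$

has norm at most $C|t|B^{-1/2}+o(1)$.

Consider the convex set of vectors $E\{g\psi(\beta_n)\}$ with $g\in\mathcal T$ and $\|g\|_\infty\le4$. For a unit vector $v$, the choice $g=\Pi\operatorname{sign}(v'\psi_*)$ shows that its support function at $v$ is at least $E|v'\psi_*|-o(1)$. This is at least $c$, uniformly in $v$, by (8) and B3. The set therefore contains a centred ball of radius $c/2$. So there is $g_2\in\mathcal T$ with $\|g_2\|_\infty\le C\|\rho\|$ and $E\{g_2\psi(\beta_n)\}=\rho$.

Put $g=g_1+g_2$ and $d\tilde P=(1+g/\sqrt n)\,dP$. For large $n$ this is a probability law. It preserves the randomization because $g\in\mathcal T$. Its expected score vanishes at $\beta_n$, so $\beta^0(\tilde P)=\beta_n$. Thus $\tilde P$ is a local alternative that shifts $u'\beta^0$ by $t\sigma_*^2/\sqrt n$. By taking $B$ large, $\limsup\|g-t\phi_*\|_2$ can be made arbitrarily small.

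Now let $\hat\theta$ be regular. Put $Y_n=\sqrt n(\hat\theta-u'\beta^0)$ and $Y_n^*=n^{-1/2}\sum_i\phi_*(O_i)$. It suffices to consider subsequences on which $\varsigma_n\to\varsigma<\infty$, $\sigma_*\to\sigma$ and $(Y_n,Y_n^*)\to_d(Y,Y^*)$ under $P$. The marginal limits are $N(0,\varsigma^2)$ and $N(0,\sigma^2)$.

The sample likelihood ratio $\Lambda_n$ of $\tilde P$ to $P$ satisfies

$$E\Lambda_n^2\le\exp(\|g\|_2^2),\qquad \log\Lambda_n=n^{-1/2}\sum_ig(O_i)-\tfrac12\|g\|_2^2+o_p(1).$$

Regularity gives $E\{f(Y_n-t\sigma_*^2)\Lambda_n\}\to Ef(Y)$ for bounded Lipschitz $f$. Let $B\to\infty$ sufficiently slowly with $n$. Uniform integrability yields

$$E\{f(Y-t\sigma^2)e^{tY^*-t^2\sigma^2/2}\}=Ef(Y).$$

Hence $E(Ye^{tY^*-t^2\sigma^2/2})=t\sigma^2$ for all $t$. Differentiating at zero gives $E(YY^*)=\sigma^2$, so

$$E(Y-Y^*)^2=\varsigma^2-\sigma^2.$$

Thus $\varsigma\ge\sigma$. For an efficient estimator, every subsequential limit has $Y=Y^*$, so $Y_n-Y_n^*\to_p0$. ∎

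### A.5. Proof of Theorem 4

(a) By (6), there are $\epsilon_n\to0$ and $\epsilon_n$-nets $\mathcal N\ni0$ of $\mathcal V_n$ with $\log|\mathcal N|=o(n)$. Take $\mathcal C=\operatorname{conv}\mathcal N$ and apply Theorem 2(b).

(b) Along a subsequence, $\mathcal V_n$ contains $\lceil e^{cn}\rceil$ points at mutual distance at least $\epsilon$, for fixed $c,\epsilon>0$. We may assume $c\le10^{-4}$. Multiply these points by a small constant $t>0$ to obtain a set $\mathcal Y\subset\mathcal V_n$. We use the laws $P_\gamma$, $\gamma\in\mathcal Y$, of Example 2, and $P_0$ for $n$ outside the subsequence. Section 4 verified their stated properties. Under $P_\gamma$,

$$u'\beta^0=0,\qquad \phi_*=D(U/\kappa+\gamma'V),$$

and $D$ is a function of the observation that does not depend on $\gamma$.

Suppose that $\hat\theta$ is efficient along every sequence of these laws. Put

$$F=\sqrt n\,\hat\theta-n^{-1/2}\sum_iD_iU_i/\kappa,\qquad \Xi=n^{-1/2}\sum_iD_iV_i.$$

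By Theorem 3, $F-\gamma'\Xi\to0$ in $P_\gamma$-probability along every sequence, and hence uniformly over $\mathcal Y$.

Draw $\gamma$ uniformly from $\mathcal Y$, draw the data from $P_\gamma$, and then draw $\gamma^\circ$ from the posterior, independently of $\gamma$ given the data. Both $\gamma$ and $\gamma^\circ$ have the same joint law with the data. Therefore

$$(\gamma-\gamma^\circ)'\Xi\to_p0.\tag{14}$$

We contradict (14) in three steps.

First, the two draws differ with high probability. Let $\Lambda_\gamma$ be the sample likelihood ratio of $P_\gamma$ to $P_0$. Each of its factors is $1\pm\frac12\operatorname{sign}(U_i)\sin(\xi'V_i)$, so $E_0\Lambda_\gamma^2\le(1+\|\xi\|^2/4)^n\le e^{Cnt^2}$. Bounding the probability of agreement by the expected largest posterior mass,

$$\Pr(\gamma=\gamma^\circ)\le\frac{E_0\max_\gamma\Lambda_\gamma}{|\mathcal Y|}\le\frac{(\sum_\gamma E_0\Lambda_\gamma^2)^{1/2}}{|\mathcal Y|}\le e^{-cn/2+Cnt^2/2}.$$

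Fix $t$ small enough that this tends to zero.

Second, distinct points remain separated in the sample. For a fixed unit vector $e$, the event $\{AT\le z,\ |e'V|\ge1/2\}$ has probability at least $1/4$. On that event, at least one of the values $R-w(AT)=\pm1$ gives $|D|\ge1$, and each has conditional probability at least $1/8$. Hence $|De'V|\ge1/2$ with probability at least $1/32$ under every law in the family. By Hoeffding's inequality,

$$n^{-1}\sum_iD_i^2(e'V_i)^2\ge1/256$$

except with probability at most $e^{-n/2048}$. Since $|\mathcal Y|^2e^{-n/2048}\to0$, this holds simultaneously for the directions of all differences of points of $\mathcal Y$, with probability tending to one. Together with the first step,

$$\Pr\Big[n^{-1}\sum_iD_i^2\{(\gamma-\gamma^\circ)'V_i\}^2\ge t^2\epsilon^2/256\Big]\to1.\tag{15}$$

Third, consider the map that interchanges $X_1$ and $X_2$ and replaces $V$ by $-V$. It changes the sign of $U$ and leaves $T,A,R,D$ and $\tau$ unchanged. It therefore preserves $P_0$ and every likelihood ratio. Applying it to any subset of the observations preserves the joint law of $\gamma$, $\gamma^\circ$ and the data. So $(\gamma-\gamma^\circ)'\Xi$ has the same distribution as

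$$n^{-1/2}\sum_i\epsilon_iD_i(\gamma-\gamma^\circ)'V_i,$$

where the $\epsilon_i$ are independent random signs. Given everything else, the fourth moment of this sum is at most three times its squared variance. By the Paley–Zygmund inequality, its square is at least half its conditional variance with conditional probability at least $1/12$. By (15),

$$\liminf\Pr\big[\{(\gamma-\gamma^\circ)'\Xi\}^2\ge t^2\epsilon^2/512\big]\ge1/12$$

along the subsequence. This contradicts (14). ∎
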